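# Sharp limits for variance-based confidence intervals for a bounded mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical concentration inequalities give confidence intervals (CIs) for the mean of $n$ independent and identically distributed observations in $[0,1]$, with a radius that depends on the sample variance. We study how small this radius can be. Write the uncorrected sample variance as $q(1-q)$, with $q\le1/2$, and let $u_k$ be the upper Clopper–Pearson limit for $k$ successes in $n$ trials. Under a mild monotonicity condition, every valid radius is at least $u_{\lfloor nq\rfloor}-q$. Using the recently proved validity of Gaffke's bound, we show that $u_{\lceil nq\rceil}-q$ is valid for every $n\ge2$ and every one-sided error level $\delta\le0.01$. The optimum is thus known exactly whenever $nq$ is an integer.

We then determine how far the CIs that Nguyen (2019) derived from an improved Hoeffding inequality can be tightened. When $\log(1/\delta)<3n$, the only correction needed for estimating the variance is to replace $n$ by $n-\frac13\log(1/\delta)$, and the constant $1/3$ is optimal. For large $n$ and $\delta\le0.01$, no correction is needed up to $\log(1/\delta)=\sqrt{(3/4)\,n\log n}$, and this threshold is asymptotically sharp.

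## 1 Introduction

Let $X_1,\dots,X_n\in[0,1]$, $n\ge2$, be independent and identically distributed (IID), with distribution $F$, mean $\mu$ and variance $\sigma^2$. Let $\bar X_n$ be the sample mean, and put
$$V_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad S_n^2=\frac{n}{n-1}V_n .$$
For $\delta\in(0,1)$, write $L=\log(1/\delta)$. We call $R:[0,1/4]\to\mathbb R$ a *valid radius*, for given $n$ and $\delta$, if
$$\Pr\left(\mu>\bar X_n+R(V_n)\right)\le\delta\quad\text{for every }F .$$
Replacing $X_i$ by $1-X_i$ shows that the same radius serves for the other side.

Hoeffding (1963) proved that the constant radius $\sqrt{L/(2n)}$ is valid. Bercu et al. (2015, Thm. 2.47) improved it to $\sqrt{(1+2\sigma^2)L/(3n)}$, which involves the unknown variance. By treating $S_n^2$ as a U-statistic, Nguyen (2019) obtained the empirical version
$$\sqrt{\frac{1+2S_n^2}{3n}\log\frac2\delta}+\sqrt{\frac1{12n}\sqrt{\frac8{\lfloor n/2\rfloor}}\log^{3/2}\frac2\delta}. \tag{1}$$
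That paper compares (1) with the empirical Bernstein radii of Audibert et al. (2009) and Maurer and Pontil (2009). The latter is
$$\sqrt{\frac{2S_n^2}n\log\frac2\delta}+\frac7{3(n-1)}\log\frac2\delta. \tag{2}$$

Later CIs use Gaussian approximation (Austern and Mackey, 2022) or betting (Waudby-Smith and Ramdas, 2024; Martinez-Taboada and Ramdas, 2026). Vlassis and Thomas (2026) proved the validity of a bound due to Gaffke (2005), which depends on the whole sample; see also Learned-Miller and Thomas (2020) and Ming et al. (2026a). Optimal bounds based on the sample mean alone are studied by Phan and Learned-Miller (2026). We know of no earlier result that identifies the best variance-based radius at a fixed sample size.

To state our main result, put
$$B_{n,k}(p)=\Pr(\mathrm{Bin}(n,p)\le k),\qquad 0\le k\le n-1 ,$$
and let $u_k=u_k(\delta)$ solve $B_{n,k}(u_k)=\delta$. This is the limit of Clopper and Pearson (1934). Call $R$ *monotone* if $q\mapsto q+R(q(1-q))$ is nondecreasing on $[0,1/2]$. Every nondecreasing radius, including (1) and (2), is monotone. Theorem 1 states that every valid monotone radius satisfies
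$$R(q(1-q))\ge u_{\lfloor nq\rfloor}-q,$$
and that, for $\delta\le0.01$, the monotone radius
$$R^*(q(1-q))=u_{\lceil nq\rceil}-q,\qquad 0\le q\le1/2, \tag{3}$$
is valid. The lower bound follows from a classical argument about coin tossing. The substance of the theorem is that, apart from the rounding of $nq$, no other distribution forces a larger radius. We prove this by showing that binary samples maximize Gaffke's bound among samples with the same mean and variance.

Theorem 1 reduces questions about worst-case coverage to binomial calculations. We use it to settle the following points about (1).

* If $L<3n$, then $\sqrt{(1+2V_n)L/(3n-L)}$ is valid. The denominator cannot be replaced by $3n-cL$ for any $c<1$.
* For large $n$ and $\delta\le0.01$, the uncorrected radius $\sqrt{(1+2V_n)L/(3n)}$ is valid when $L\le\sqrt{(3/4)\,n\log n}$. The constant $3/4$ cannot be increased.
* Bercu et al. replace Hoeffding's variance proxy $\frac14$ by $\frac14-\frac13(\frac14-\sigma^2)$. If $V_n$ is used in place of $\sigma^2$, with no correction and at all $n$ and $\delta$, then the largest permissible coefficient is $1/9$ rather than $1/3$.

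Section 2 contains the proof of Theorem 1. Section 3 treats the improved Hoeffding inequality, and Section 4 collects comparisons, extensions and limitations.

## 2 Main results

### 2.1 Technical preliminaries

Throughout, $E,E_0,E_1,\dots$ and their primed versions are independent standard exponential variables. For $\boldsymbol x\in(-\infty,1]^n$, let $\bar x$ and $V(\boldsymbol x)$ be the mean and uncorrected variance of the coordinates. Put $D_i=E_i/\sum_{l=0}^nE_l$ and
$$T(\boldsymbol x,t)=\Pr\Big(D_0+\sum_{i=1}^nD_ix_i>t\Big)=\Pr\Big((1-t)E_0+\sum_{i=1}^n(x_i-t)E_i>0\Big). \tag{4}$$
Gaffke's bound is $G(\boldsymbol x)=\inf\{t:T(\boldsymbol x,t)\le\delta\}$.

The function $G$ is symmetric, nondecreasing in each coordinate, and 1-Lipschitz for the supremum norm. Unless every $x_i$ equals one, $G(\boldsymbol x)$ is less than one and is the unique solution of $T(\boldsymbol x,t)=\delta$. If $\boldsymbol x$ consists of $k<n$ ones and $n-k$ zeros, then $D_0+\sum_iD_ix_i$ has the $\mathrm{Beta}(k+1,n-k)$ distribution. In that case $T(\boldsymbol x,t)=B_{n,k}(t)$ on $[0,1]$, and $G(\boldsymbol x)=u_k$.

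We use two results from the literature without proof. Let $\Phi$ be the standard normal distribution function, and let
$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

**Lemma 1** (Vlassis and Thomas, 2026). *If $X_1,\dots,X_n\in[0,1]$ are IID with mean $\mu$, then $\Pr(\mu>G(X_1,\dots,X_n))\le\delta$ for every $\delta\in(0,1)$.*

**Lemma 2** (Zubkov and Serov, 2013). *If $0<p<1$ and $k$ is an integer with $1\le k\le np$, then*
$$B_{n,k-1}(p)\le\Phi\left(-\sqrt{2n\,\mathrm{kl}(k/n,p)}\right)\le B_{n,k}(p).$$

The next two lemmas concern sums $Y=\sum_{i=1}^Mc_iE_i$, with weights of either sign. Comparing their tails by moving two weights and locating a mode is the method of Bock et al. (1987) and Székely and Bakirov (2003). Inflection points play the same role when the variance is fixed, as in Hallman (2024). Part (b) below supplies the explicit bound on the inflection point that we need.

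If at least $l+2$ weights are nonzero, then the characteristic function of $Y$ is $O(|\omega|^{-l-2})$. The density of $Y$ and its first $l$ derivatives are then continuous and vanish at infinity.

**Lemma 3** (Mode and inflection point). *Let $g$ be the density of $Y$, and put $m=\sum_ic_i$ and $s^2=\sum_ic_i^2$.*

*(a) If at least three weights are nonzero and $m-\min_ic_i<0$, then $g'(0)\le0$.*

*(b) If at least four weights are nonzero and*
$$m+\max_i\left(-c_i+\sqrt{s^2-c_i^2}\right)<0, \tag{5}$$
*then $g''(0)\ge0$.*

*Proof.* We first recall why $g^{(l)}$ changes sign at most $l$ times, where $l=1$ in (a) and $l=2$ in (b) (cf. Schoenberg, 1951). Let $f$ be bounded and continuous, let $c\ne0$, and put $h(y)=\mathbb Ef(y-cE)$. The function $e^{y/c}h(y)$ tends to zero at one end of the line and has derivative $e^{y/c}f(y)/c$. By the mean value theorem, $h$ has no more sign changes than $f$. Apply this for each nonzero weight, starting from the $l$th derivative of a centered normal density, and let the normal variance tend to zero.

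Let $g_i(y)=\mathbb Eg(y-c_iE)$ be the density of $Y+c_iE$. For bounded $f$, we have $\mathbb E[E_if(Y)]=\mathbb Ef(Y+c_iE)$. Consequently,
$$yg(y)=\sum_ic_ig_i(y). \tag{6}$$
Also $g=g_i+c_ig_i'$. Differentiating (6) once and, in case (b), twice gives
$$g+yg'=\sum_ic_ig_i'=\sum_i(g-g_i),\qquad 2g'+yg''=\sum_i(g'-g_i'). \tag{7}$$

(a) Let $\zeta$ maximize $g$. The numbers $w_i=1-g_i(\zeta)/g(\zeta)$ are nonnegative, and they sum to one by (7). By (6),
$$\zeta=m-\sum_iw_ic_i\le m-\min_ic_i<0 .$$
Since $g'$ changes sign only once, $g'(0)\le0$.

(b) Let $\xi$ minimize $g'$, so that $g'(\xi)<0$ and $g''(\xi)=0$. Each $g_i'(\xi)$ is an average of values of $g'$. Hence the numbers
$$w_i=\frac12\left(1-\frac{g_i'(\xi)}{g'(\xi)}\right)$$
are nonnegative, and they sum to one by the second identity in (7). Put $d=\xi-m$ and $\tau=-g(\xi)/g'(\xi)$. The first identity in (7), and (6) with $g_i=g-c_ig_i'$, give
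$$\tau=d+2\sum_iw_ic_i,\qquad d\tau=s^2-2\sum_iw_ic_i^2 .$$
Eliminating $\tau$ yields
$$\sum_iw_i\left[(d+c_i)^2+c_i^2\right]=s^2 .$$
Thus $d\le-c_i+\sqrt{s^2-c_i^2}$ for some $i$, and (5) implies that $\xi<0$.

Between $-\infty$ and $\xi$, the function $g'$ passes from zero through a positive value to $g'(\xi)<0$. So $g''$ takes a positive value and then a negative value there. Suppose that $g''(0)<0$. Then $0$ does not minimize $g'$, so $g''$ is positive somewhere in $(\xi,0)$. This gives three sign changes, which is impossible. ∎

**Lemma 4** (Exchange of weights). *Let $\nu\in\{2,3\}$. Let $Y=\sum_{i=0}^na_iE_i$, with $a_0\neq0$ and $n\ge\nu$, and obtain $Y'$ by replacing $a_1,\dots,a_\nu$ with $a_1',\dots,a_\nu'$. Suppose that*
$$\prod_{i=1}^\nu(1+a_iz)-\prod_{i=1}^\nu(1+a_i'z)=\gamma z^\nu .$$
*If $Y+\sum_{i=1}^\nu a_i'E_i'$ has at least $\nu+1$ nonzero weights and has density $g$, then*
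$$\Pr(Y'>0)-\Pr(Y>0)=-\gamma\,g^{(\nu-1)}(0).$$

*Proof.* Let $H$ be the tail function of $g$, and let $\partial$ denote differentiation. Applying $1+c\,\partial$ to the tail function of such a sum removes a summand of weight $c$. The tail functions of $Y'$ and $Y$ are therefore $\prod_{i=1}^\nu(1+a_i\partial)H$ and $\prod_{i=1}^\nu(1+a_i'\partial)H$. Their difference is $\gamma H^{(\nu)}=-\gamma g^{(\nu-1)}$. ∎

### 2.2 A lower bound

The following is an instance of the ordering argument of Buehler (1957).

**Proposition 1.** *For any $\delta\in(0,1)$, every valid monotone radius satisfies $R(q(1-q))\ge u_{\lfloor nq\rfloor}-q$ for all $q\in[0,1/2]$.*

*Proof.* Put $k=\lfloor nq\rfloor$. If the claim fails, there is a $p\in(0,u_k)$ with $p>q+R(q(1-q))$. Let $F$ be Bernoulli with mean $p$. If the sample contains $i\le k$ ones, then by monotonicity
$$\bar X_n+R(V_n)=\frac in+R\left(\frac in\left(1-\frac in\right)\right)<p .$$
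The error probability is thus at least $B_{n,k}(p)>\delta$. ∎

### 2.3 The extremal sample

For $0\le k\le n-1$, consider the compact set
$$\mathbb C_k=\Big\{\boldsymbol x\in(-\infty,1]^n:\ \sum_ix_i=k,\ \ \sum_ix_i^2\le k\Big\}.$$
Its elements have mean $k/n$ and variance at most $(k/n)(1-k/n)$. Negative coordinates are allowed. Define $t_{n,0}=0$, $t_{n,n-1}=(n+1)/(n+2)$, and
$$t_{n,k}=\frac1{n+3}\left(k+3+\sqrt{\frac{(k+3)(n-k)}{n+2}}\right),\qquad1\le k\le n-2 .$$

**Proposition 2.** *For any $\delta\in(0,1)$ and $\boldsymbol x\in\mathbb C_k$, we have $G(\boldsymbol x)\le\max\{u_k,t_{n,k}\}$.*

*Proof.* Since $\mathbb C_0=\{\boldsymbol 0\}$, we may assume that $k\ge1$. Let $t=\max_{\mathbb C_k}G<1$, and suppose that $t>t_{n,k}$. Among the maximizers, keep those with the largest $\sum_ix_i^2$. Among these, choose $\boldsymbol x$ with the largest $\sum_ix_i^3$. We show that $\boldsymbol x$ is binary, which gives $t=u_k$.

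Put $a_0=1-t$ and $a_i=x_i-t\le a_0$. We have $t>(k+2)/(n+2)>k/n$, so the smallest $a_i$ is negative. Note that any $\boldsymbol x'\in\mathbb C_k$ with $T(\boldsymbol x',t)\ge T(\boldsymbol x,t)=\delta$ is also a maximizer.

*Step 1: $\sum_ix_i^2=k$.* Suppose that $\sum_ix_i^2<k\le n-1$. Then at least two coordinates are less than one. Relabel so that $x_2$ is a smallest coordinate and $x_1<1$. For small $\epsilon>0$, replacing $(x_1,x_2)$ by $(x_1+\epsilon,x_2-\epsilon)$ gives a point $\boldsymbol x'\in\mathbb C_k$ with a larger sum of squares.

Lemma 4 applies with $\nu=2$ and $\gamma=\epsilon(a_1-a_2)+\epsilon^2>0$. The weights of $g$ are $a_0,\dots,a_n,a_1+\epsilon,a_2-\epsilon$, of which $a_0$, $a_2$ and $a_2-\epsilon$ are nonzero. Their sum minus their minimum is
$$\sum_{i=0}^na_i+a_1+\epsilon\le k-nt+2(1-t)<0 .$$
By Lemma 3(a), $g'(0)\le0$. Thus $T(\boldsymbol x',t)\ge T(\boldsymbol x,t)$, contrary to the choice of $\boldsymbol x$.

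We now know that
$$\sum_ix_i(1-x_i)=0. \tag{8}$$
If $k=n-1$, then $\sum_i(1-x_i)=1$ forces $\boldsymbol x\in[0,1]^n$, and (8) shows that $\boldsymbol x$ is binary. Assume from now on that $k\le n-2$.

*Step 2: at most one coordinate lies strictly between $\min_ix_i$ and $1$.* Otherwise, relabel so that $1>x_1\ge x_2>x_3=\min_ix_i$. The cubic $P(y)=\prod_{i=1}^3(y-x_i)$ is positive on $(x_3,x_2)$. For small $\epsilon>0$, the cubic $P-\epsilon$ therefore has three real roots $x_1'>x_2'>x_3'$. They tend to $x_1,x_2,x_3$ as $\epsilon\to0$, and $x_1'>x_1$.

Substituting these roots for $x_1,x_2,x_3$ preserves the sum and the sum of squares, and increases the sum of cubes by $3\epsilon$. The resulting point $\boldsymbol x'$ lies in $\mathbb C_k$ for small $\epsilon$. Lemma 4 applies with $\nu=3$, $a_i'=x_i'-t$ and $\gamma=-\epsilon$. Indeed, $a_0$, $a_3$, $a_3'$ and at least one of $a_1,a_1'$ are nonzero. We obtain a contradiction if we verify (5) for the weights of $g$, since then $T(\boldsymbol x',t)-T(\boldsymbol x,t)=\epsilon g''(0)\ge0$.

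Condition (5) is open, so it suffices to check it for the limiting weights $a_0,\dots,a_n,a_1,a_2,a_3$. The smallest weight $a_3$ occurs at least twice, so $a_3\ge-s/\sqrt2$. The function $c\mapsto-c+\sqrt{s^2-c^2}$ decreases on $[-s/\sqrt2,s]$, so the maximum in (5) is attained at $a_3$. The left-hand side of (5) is therefore
$$\sum_{i=0}^na_i+a_1+a_2+\Big(\sum_{i=0}^na_i^2+a_1^2+a_2^2\Big)^{1/2}.$$
With the two full sums held fixed, this expression is nondecreasing in the additional terms $a_1$ and $a_2$. Replace both by $1-t$, and put $K=k+3$ and $N=n+3$. Since $\sum_ix_i=\sum_ix_i^2=k$, we obtain the upper bound
$$K-Nt+\sqrt{K-2Kt+Nt^2}.$$
This is negative when $t>K/N$ and
$$N(N-1)t^2-2K(N-1)t+K(K-1)>0 .$$
The larger root of the quadratic is $t_{n,k}>K/N$. Hence (5) holds.

*Step 3: $\boldsymbol x$ is binary.* By (8), it suffices to exclude $\min_ix_i=-b<0$. Suppose that this minimum occurs $h$ times. By Step 2 and (8), exactly one coordinate $w$ lies in $(0,1)$, the remaining coordinates equal one, and $hb(1+b)=w(1-w)$. It follows that $0<hb<w<1$. But $\sum_ix_i=k$ makes $w-hb$ an integer, which is a contradiction. ∎

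The maximum in Proposition 2 equals $u_k$ precisely when $\delta\le\delta_{n,k}$, where $\delta_{n,k}=B_{n,k}(t_{n,k})$.

**Lemma 5** (Range of levels). *For all $n\ge2$ and $0\le k\le n-1$, we have $\delta_{n,k}>0.01$. Moreover, $\liminf\delta_{n,k}\ge\Phi(-1)$ as $\min\{k,n-k\}\to\infty$.*

*Proof.* We have $\delta_{n,0}=1$ and $\delta_{n,n-1}=1-t_{n,n-1}^n\ge1-e^{-1/2}$. In the other cases, put $j=n-k\ge2$, $K=k+3$, $N=K+j$, $t=t_{n,k}$, and
$$y=\sqrt{\frac j{K(N-1)}}\le\frac1{\sqrt K},\qquad z=\sqrt{\frac K{j(N-1)}}\le\frac1{\sqrt j}.$$
Then $Ky=jz$, and
$$t=\frac KN(1+y),\qquad1-t=\frac jN(1-z)=\frac{j-1}{(N-1)(1+z)}. \tag{9}$$

*The case $k\ge6$.* By (9),
$$n\,\mathrm{kl}(k/n,t)=n\log\frac Nn-k\log\frac Kk-k\log(1+y)-j\log(1-z).$$
Write $-\log(1-z)=z+z^2\omega(z)$. The function $\omega$ increases from $\omega(0+)=1/2$. Hence the numbers
$$\omega_j=\max\left\{\omega(j^{-1/2}),\ \frac j{2j-2}\right\}$$
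decrease to $1/2$, and $\omega_2<1.05$. Using $-k\log(1+y)\le-ky+Ky^2/2$, we obtain
$$n\,\mathrm{kl}(k/n,t)\le3-k\log\frac Kk+3y+\frac{j/2+K\omega_j}{N-1}\le3-k\log\Big(1+\frac3k\Big)+\frac3{\sqrt{k+3}}+\omega_j .$$
The last expression decreases in $k$ and $j$, and tends to $1/2$ when both diverge. At $(k,j)=(6,2)$ it is less than $2.62$. Lemma 2 now gives the limit assertion, and also $\delta_{n,k}\ge\Phi(-2.29)>0.01$.

*The case $1\le k\le5$.* Put $c=j+k/2$. If $Z\sim\mathrm{Beta}(k+1,j)$, then the density of $-\log(1-Z)$ at $w>0$ is proportional to
$$w^ke^{-cw}\left(\frac{\sinh(w/2)}{w}\right)^k.$$
The last factor is increasing. So $-c\log(1-Z)$ stochastically dominates a unit-scale gamma variable $\Gamma_{k+1}$ of shape $k+1$. By (9),
$$\delta_{n,k}\ge\Pr\left(\Gamma_{k+1}>c\log\frac{N-1}{j-1}+cz\right).$$

With $\rho=K/(2c+1)\in(0,1)$, we have
$$c\log\frac{N-1}{j-1}=\Big(\frac K\rho-1\Big)\operatorname{artanh}\rho=\sum_{i\ge0}\frac{K\rho^{2i}-\rho^{2i+1}}{2i+1}.$$
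Each summand is convex in $\rho$, since $K\ge3$. The sum is therefore at most the larger of its limit as $j\to\infty$, which is $K$, and its value at $j=2$, which is $\frac12(k+4)\log(k+4)>K$.

Next,
$$c^2-j(N-1)=\frac{k^2}4-2j\le\frac{j(N-1)}8 .$$
Indeed, the middle expression is nonpositive for $k\le4$, while for $k=5$ it is at most $9/4$ and $j(N-1)\ge18$. Thus $c^2z^2\le9K/8\le k+4$. Altogether,
$$\delta_{n,k}\ge\Pr(\Gamma_{k+1}>\lambda_k),\qquad\lambda_k=\tfrac12(k+4)\log(k+4)+\sqrt{k+4}.$$
The following values complete the proof.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\lambda_k$, rounded up | 6.26 | 7.83 | 9.46 | 11.15 | 12.89 |
| $0.99$-quantile of $\Gamma_{k+1}$, rounded down | 6.63 | 8.40 | 10.04 | 11.60 | 13.10 |

∎

### 2.4 Optimal empirical confidence intervals

Let $\boldsymbol x\in[0,1]^n$, and write $V(\boldsymbol x)=q(1-q)$ with $q\le1/2$. Put $k=\lceil nq\rceil$ and $\bar u_k=\max\{u_k,t_{n,k}\}$.

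The convex function $V$ attains its maximum over the cube at a vertex, so $k\le\lfloor n/2\rfloor$. Hence $V(\boldsymbol x)\le(k/n)(1-k/n)$. Furthermore, $V(\boldsymbol x)\le\bar x(1-\bar x)$ implies that $\bar x\ge q$.

If $\bar x\ge k/n$, subtract $\bar x-k/n$ from every coordinate. The result lies in $\mathbb C_k$, so Proposition 2 and the Lipschitz property give
$$G(\boldsymbol x)\le\bar u_k+\bar x-k/n\le\bar x+\bar u_k-q .$$
If $\bar x<k/n$, increase the coordinates within $[0,1]$ until their sum is $k$. The result again lies in $\mathbb C_k$, so
$$G(\boldsymbol x)\le\bar u_k\le\bar x+\bar u_k-q .$$
Together with Lemmas 1 and 5 and Proposition 1, these inequalities prove our main theorem.

**Theorem 1.** *Consider $n\ge2$ IID observations in $[0,1]$.*

*(a) For any $\delta\in(0,1)$, every valid monotone radius satisfies $R(q(1-q))\ge u_{\lfloor nq\rfloor}-q$ for all $q\in[0,1/2]$.*

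*(b) If $\delta\le0.01$, then the monotone radius $R^*$ in (3) is valid. It attains the bound in (a) simultaneously at all $q$ for which $nq$ is an integer.*

*(c) For any $\delta\in(0,1)$, the radius (3) is valid after each $u_k$ is replaced by $\max\{u_k,t_{n,k}\}$.*

## 3 Limits of confidence intervals based on an improved Hoeffding inequality

For $\beta\in[0,1)$, define
$$\phi_\beta(v)=\frac14-\beta\Big(\frac14-v\Big),\qquad\kappa=\kappa(\beta)=\frac{9\beta-1}{9(1-\beta)} .$$
The radius $\sqrt{2\phi_\beta(v)L/n}$ is that of Hoeffding when $\beta=0$, and that of Bercu et al. when $\beta=1/3$. Note that $\kappa(1/9)=0$ and $\kappa(1/3)=1/3$.

We first record an exponential estimate that holds at every level. It combines the product bound behind the KL-inf interval (Ming et al., 2026b) with the quadratic interpolation of Hoeffding (1963). Honda and Takemura (2012) use the same reduction to moments.

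**Lemma 6.** *Let $\boldsymbol x\in[0,1]^n$ satisfy $V(\boldsymbol x)=q(1-q)$, with $q\le1/2$. If $0<r<1-q$, then*
$$T(\boldsymbol x,\bar x+r)\le\exp(-n\,\mathrm{kl}(q,q+r)).$$
*If $r\ge1-q$, then $T(\boldsymbol x,\bar x+r)=0$.*

*Proof.* The last assertion holds because $\bar x\ge q$. For the first, subtract $\bar x-q$ from all $x_i$ and from $t=\bar x+r$. This only increases the weight of $E_0$ in (4). We may thus assume that $x_i\le1$, $\sum_ix_i=\sum_ix_i^2=nq$, and $t=q+r$. If $q=0$, then $T(\boldsymbol x,t)=(1-t)^n$, as required.

Otherwise, put $\lambda=r/[t(1-t)]<1/(1-t)$ and $W=\sum_{i=1}^n(x_i-t)E_i$. Then
$$T(\boldsymbol x,t)=\mathbb E\min\{1,e^{W/(1-t)}\}\le\mathbb Ee^{\lambda W}=\exp\Big(-\sum_if(x_i)\Big),$$
where $f(y)=\log(1-\lambda(y-t))$. Since $f'''<0$ on $(-\infty,1]$, the function $f$ there dominates the quadratic that matches $f(0)$, $f'(0)$ and $f(1)$. The $x_i$ have the first two moments of a Bernoulli variable with mean $q$. Therefore
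$$\frac1n\sum_if(x_i)\ge(1-q)f(0)+qf(1)=\mathrm{kl}(q,t).\qquad∎$$

Now let $0\le q<q+r<1$ and $v=q(1-q)$. Put $h(z)=(q+z)(1-q-z)$, and let $Z$ have density $2z/r^2$ on $[0,r]$. Then
$$\mathrm{kl}(q,q+r)=\int_0^r\frac{z}{h(z)}\,\mathrm dz=\frac{r^2}2\,\mathbb E\frac1{h(Z)}. \tag{10}$$
Completing the square gives
$$\mathbb Eh(Z)=v+\frac23(1-2q)r-\frac{r^2}2=\phi_\beta(v)+\frac{\kappa r^2}2-\frac{1-\beta}4\left(1-2q-\frac{4r}{3(1-\beta)}\right)^2. \tag{11}$$
By Jensen's inequality,
$$\mathrm{kl}(q,q+r)\ge\frac{\ell}{1+\kappa\ell},\qquad\text{where }\ell=\frac{r^2}{2\phi_\beta(v)}. \tag{12}$$
The right-hand side equals $L/n$ when $\ell=L/(n-\kappa L)$. Lemmas 1 and 6 therefore give the following CIs.

**Theorem 2.** *Let $\beta\in[0,1)$, $n\ge2$ and $\delta\in(0,1)$, with $\kappa L<n$. Then the following radius is valid:*
$$\sqrt{\frac{2\phi_\beta(V_n)L}{n-\kappa L}}. \tag{13}$$
*In particular, $\sqrt{(1+2V_n)L/(3n-L)}$ is valid when $L<3n$, and $\sqrt{2(2+V_n)L/(9n)}$ is always valid.*

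To show that $\kappa$ is optimal, we evaluate the worst-case error probability of the uncorrected radius,
$$e_n(\beta,L)=\sup_F\Pr\left(\mu>\bar X_n+\sqrt{2\phi_\beta(V_n)L/n}\right).$$

**Theorem 3.** *For each $\beta\in[0,1)$, there are constants $c,C>0$ such that, whenever $\log100\le L\le cn$,*
$$\left|\log\frac{e_n(\beta,L)}{\Phi(-\sqrt{2L})}-\frac{\kappa L^2}n\right|\le C\left(\frac{L^3}{n^2}+\sqrt{\frac Ln}\right).$$

*Proof.* Put $\ell=L/n\in[1/n,c]$ and $r_q=\sqrt{2\phi_\beta(q(1-q))\ell}$. Implied constants depend only on $\beta$. We take $c$ small, which also makes $n$ large. Since $(1-\beta)/4\le\phi_\beta\le1/4$, the radius $r_q$ has order $\sqrt\ell$, uniformly in $q$.

*Lower bound.* Take
$$k=\left\lfloor\frac n2\left(1-\frac{4\sqrt{\ell/2}}{3(1-\beta)}\right)\right\rfloor,\qquad q=\frac kn .$$
Then $1-2q=O(\sqrt\ell)$ and $r_q=\sqrt{\ell/2}\,(1+O(\ell))$. With $r=r_q$, the last term in (11) is thus $O(\ell^2)$. Moreover, $h=1/4+O(\ell)$ on $[0,r_q]$, so that
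$$\mathbb E\frac1{h(Z)}=\frac{1+O(\ell^2)}{\mathbb Eh(Z)} .$$
By (10) and (11),
$$\mathrm{kl}(q,q+r_q)=\ell-\kappa\ell^2+O(\ell^3).$$
Under a Bernoulli distribution with mean $p>q+r_q$, the CI fails whenever there are at most $k$ ones. Letting $p$ decrease to $q+r_q$ and applying Lemma 2 gives
$$e_n(\beta,L)\ge\Phi(-\sqrt{2y_1}),\qquad y_1=L-\kappa L^2/n+O(L^3/n^2).$$

*Upper bound.* For any $q\in[0,1/2]$, put $q'=(\lceil nq\rceil+1)/n$ and $r'=q+r_q-q'$. Since $0<q'-q\le2/n$, we have $r'>0$ and
$$\frac{r'^2}{2\phi_\beta(q'(1-q'))}=\ell+O(\sqrt\ell/n).$$
Apply Lemma 2, and then (12) to the pair $(q',r')$. This gives
$$B_{n,\lceil nq\rceil}(q+r_q)\le\delta':=\Phi(-\sqrt{2y_2}),\qquad y_2=L-\kappa L^2/n+O(L^3/n^2+\sqrt\ell),$$
where $y_2$ can be chosen independently of $q$. Hence $u_{\lceil nq\rceil}(\delta')\le q+r_q$ for every $q$. For small $c$, we have $y_2\ge0.9L>4$, and so $\delta'<0.01$. Theorem 1(b), at level $\delta'$, yields $e_n(\beta,L)\le\delta'$.

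Finally, let $\Psi(y)=e^y\Phi(-\sqrt{2y})$. The Mills ratio at $z>0$ lies between $z/(1+z^2)$ and $1/z$, which implies that $|y\Psi'(y)/\Psi(y)|\le1/2$. Since $y_i/L=1+O(\sqrt\ell)$, we obtain
$$\log\frac{\Phi(-\sqrt{2y_i})}{\Phi(-\sqrt{2L})}=L-y_i+O(\sqrt\ell),\qquad i=1,2.\qquad∎$$

**Corollary 1.** *Fix $\beta\in[0,1)$.*

*(a) If $\kappa$ is replaced in (13) by any $\kappa'<\kappa$, then the worst-case error probability divided by $\delta$ tends to infinity along $L=n^{3/5}$. In particular, $\sqrt{2\phi_\beta(V_n)L/n}$ is valid for all $n$ and $\delta$ if and only if $\beta\le1/9$.*

*(b) Let $\beta>1/9$, $\epsilon>0$, and $L_n=\sqrt{n\log n/(4\kappa)}$. There is a $c'>0$ such that, for all large $n$, the radius $\sqrt{2\phi_\beta(V_n)L/n}$ is valid when $\log100\le L\le L_n$, and is not valid when $(1+\epsilon)L_n\le L\le c'n$.*

*Proof.* (a) The error probability in question is $e_n(\beta,L')$, where
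$$L'=\frac L{1-\kappa'L/n}=L+\frac{\kappa'L^2}n+o(1).$$
Since $\Psi(y)\sim(4\pi y)^{-1/2}$, Theorem 3 gives
$$\frac{e_n(\beta,L')}\delta\sim\frac{\exp\left((\kappa-\kappa')n^{1/5}\right)}{\sqrt{4\pi L}}\to\infty .$$
For the last assertion, take $\kappa'=0$ if $\beta>1/9$, and use Theorem 2 otherwise.

(b) Uniformly for $\log100\le L\le L_n$, Theorem 3 and the bound $\Psi(y)\le(4\pi y)^{-1/2}$ give
$$\frac{e_n(\beta,L)}\delta\le(1+o(1))\frac{\exp(\kappa L^2/n)}{\sqrt{4\pi L}}.$$
The last fraction is log-convex in $L$. At the two endpoints, it tends to $(4\pi\log100)^{-1/2}<1$ and to zero, respectively. This proves validity.

If $c'$ is small, then in the second range
$$\log\frac{e_n(\beta,L)}\delta\ge\frac{\kappa L^2}{(1+\epsilon)n}-\frac12\log L-C'$$
for some constant $C'$. The right-hand side increases on that range. At its left endpoint it equals $\frac\epsilon4\log n-O(\log\log n)$, which tends to infinity. ∎

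One might hope to gain much more from a nonlinear variance proxy. For example, the proxy of Kearns and Saul (1998) for a Bernoulli variable tends to zero with the variance. The next result shows that an empirical proxy cannot behave in this way. For $q\in[0,1/2]$, define
$$\phi^*(q(1-q))=\sup_{0<r<1-q}\frac{r^2}{2\,\mathrm{kl}(q,q+r)}.$$

**Proposition 3.** *Let $\phi:[0,1/4]\to[0,\infty)$ be continuous. The radius $\sqrt{2\phi(V_n)L/n}$ is valid for all $n$ and $\delta$ if and only if $\phi\ge\phi^*$. Moreover, $1/5<\phi^*(v)\le(2+v)/9$. Every valid radius of this form therefore exceeds $\sqrt{4/5}$ times Hoeffding's radius, whatever the sample.*

*Proof.* Sufficiency follows from Lemmas 1 and 6. Conversely, suppose that $\phi(v)<\phi^*(v)$ at $v=q(1-q)$. Choose $r\in(0,1-q)$ and $\ell>\mathrm{kl}(q,q+r)$ such that $2\phi(v)\ell<r^2$. Take $L=n\ell$, and let $F$ be Bernoulli with mean $q+r$. For large $n$, the CI fails when there are exactly $\lfloor nq\rfloor$ ones. This event has probability $\exp(-n\,\mathrm{kl}(q,q+r)+o(n))>\delta$.

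The upper bound on $\phi^*$ is (12) with $\beta=1/9$. For the lower bound, first let $q\le0.15$ and $r=0.7$. By convexity,
$$\mathrm{kl}(q,q+r)\le\max\{\mathrm{kl}(0,0.7),\ \mathrm{kl}(0.15,0.85)\}<1.225=\tfrac52r^2 .$$
For $0.15\le q<1/2$, take $r=1-2q$. The ratio defining $\phi^*$ is then $r/(4\operatorname{artanh}r)$. This decreases in $r$, and we have just shown that it exceeds $1/5$ at $r=0.7$. For $q=1/2$, the ratio tends to $1/4$ as $r\to0$. ∎

## 4 Concluding remarks

**Remark 1.** Theorem 2 remains true with $S_n^2$ in place of $V_n$. So do Theorem 3 and Corollary 1, because
$$\phi_\beta(V_n)\le\phi_\beta(S_n^2)\le\frac n{n-1}\phi_\beta(V_n).$$
The additive correction in (1) has order $(L/n)^{3/4}$. Theorem 2 reduces it to order $(L/n)^{3/2}$, as $L/n\to0$. By Corollary 1(a), no correction of smaller order works at all $n$ and $\delta$, even if $\log(2/\delta)$ is retained in place of $L$.

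**Remark 2.** For a numerical comparison, take $n=100$, $\delta=0.01$ and $V_n=0.0475$, so that $nq=5$.

| Radius | (1) | (2) | Hoeffding | (13), $\beta=1/3$ | $R^*$ |
|---|---|---|---|---|---|
| Value | 0.203 | 0.196 | 0.152 | 0.131 | 0.076 |

No valid monotone radius is smaller than $R^*$ at this variance.

**Remark 3.** Proposition 2 also gives a bound that makes fuller use of the sample mean. Suppose that $\bar x<1$, and let $k$ be the least nonnegative integer with
$$V(\boldsymbol x)\le\frac k{n-k}(1-\bar x)^2 .$$
Then $k\le n-1$. The map $y\mapsto1-(1-y)(1-k/n)/(1-\bar x)$, applied to each coordinate, sends $\boldsymbol x$ into $\mathbb C_k$ and commutes with $G$. Thus, for $\delta\le0.01$, with probability at least $1-\delta$,
$$\mu\le1-(1-\bar X_n)\frac{1-u_k}{1-k/n},$$
where $k$ is computed from the sample and the bound is one if $\bar X_n=1$. Clopper–Pearson limits at variance-matched counts have long been used as approximations in survey sampling (Korn and Graubard, 1998).

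**Remark 4.** Our CIs contain Gaffke's interval, by construction. Their optimality concerns monotone radii that depend on the sample variance alone, and procedures that use more of the sample can be shorter. We do not claim that $0.01$ is the largest possible level in Theorem 1(b). By Lemma 5, for any fixed $\delta<\Phi(-1)\approx0.159$, the modification in Theorem 1(c) affects only those counts $\lceil nq\rceil$ below a constant that does not depend on $n$.

**Remark 5.** The Bernstein form can be read off from Lemma 6. Since $h(z)\le v+z$, identity (10) gives $\mathrm{kl}(q,q+r)\ge r-v\log(1+r/v)$, read as $r$ when $v=0$. This is at least $\ell$ at $r=\sqrt{2v\ell}+\ell$, because $1+y+y^2/2\le e^y$ for $y\ge0$. Hence $\sqrt{2V_nL/n}+L/n$ is valid. The coefficient of $L/n$ is optimal by Proposition 1, since $u_0=1-e^{-L/n}$. The corresponding coefficient in Nguyen (2019, Thm. 1), for kernels of order one and even $n$, is about $4.91$.

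**Remark 6.** For a $[0,1]$-valued kernel of order $m\le n/2$, our CIs can be applied to its values on $\lfloor n/m\rfloor$ disjoint blocks. We have not determined the optimal radius around the complete U-statistic when $m\ge2$.
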